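# Adaptive Control up to the Full Actuator Limit: Randomization Suffices, and Is Necessary from Order Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper addresses the problem of making an unknown plant with magnitude-limited inputs follow a reference trajectory, such as one generated by a Reinforcement Learning (RL) policy, from every initial condition. For a known plant this is possible under two conditions: no mode is exponentially unstable, and the input needed to follow the reference and cancel matched disturbances stays strictly inside the limits. We ask whether Adaptive Control (AC) needs more. We show that a single randomized controller, which knows only the numbers of states and inputs, achieves global asymptotic tracking with probability one under the same two conditions. We then show that from order four on, no deterministic controller can even guarantee boundedness under these conditions. The only obstruction is a Jordan block at a nonzero imaginary eigenvalue. One deterministic controller handles all plants without such a block up to the full limit, and all remaining plants up to a positive fraction of it.

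## 1 Introduction

This paper is concerned with the inner loop of the AC-RL architecture of Annaswamy et al. [1]. In that architecture, a policy trained by RL drives a reference system, and an adaptive controller makes the true plant follow the reference despite parametric uncertainties and loss of control effectiveness. With unlimited inputs, the guarantee in [1] is global. With magnitude limits, the design builds on [2], and the guarantee is global only for open-loop stable plants [1, Theorem 7]. This leaves out the linearized quadrotor of [1], which consists of chains of integrators.

Magnitude limits also raise a question about how the two loops share the actuators. A policy optimized for performance tends to use most of the available range, and a fault reduces that range further. How much of it must be held back merely because the plant is unknown?

For known linear plants, global stabilization by bounded inputs is possible exactly when the plant is stabilizable and has no eigenvalue with positive real part [3], [4]. Sustained disturbances are treated in [5]. For unknown plants, global results have been obtained for stable plants and for plants with a single integrator [2], [6], [7]. More recent work gives probabilistic bounds under stochastic noise [8], [9]. For instance, [8] assumes a discrete-time plant with $\|A\|\le1$, independent noise, and an excitation condition. We are not aware of an adaptive result that allows arbitrary Jordan blocks on the imaginary axis together with persistent disturbances up to the actuator limit.

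Limits on what any adaptive controller can achieve have been studied for unconstrained discrete-time plants [10], [11]. In the scalar problem of [11], randomization does not improve the worst-case peak. In our problem, it decides whether the state can be kept bounded at all.

Let $\rho$ denote the fraction of the actuator range needed to follow the reference and cancel the disturbances. Our contributions are as follows.

- One randomized controller achieves global asymptotic tracking for every controllable plant without exponentially unstable modes and every $\rho<1$ (Theorem 1).
- There is an absolute constant $\bar\rho<1$ at which every deterministic controller fails on a fourth-order plant with one unknown parameter, however short the interval in which that parameter lies (Theorem 2).
- One deterministic controller achieves tracking for every $\rho<1$ if the nonzero imaginary eigenvalues are semisimple, and for small $\rho$ in all cases (Theorem 3). Deterministic adaptation therefore costs no actuator range exactly when the order is at most three (Corollary 1).

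Section 2 states two problems, and Section 3 collects the underlying tools. Sections 4 and 5 solve Problems 1 and 2, and Section 6 concludes. All proofs are in the Appendix.

## 2 Problem Statement

As in [1], the states are accessible, and a policy $\pi$ drives a reference system
$$\dot x_r=A_rx_r+B_r[u_r+g(x_r)],\qquad u_r=\pi(x_r),\tag{1}$$
with $(A_r,B_r)$ controllable. The plant is
$$\dot x=A_rx+B_r[\Lambda u+\Theta x+\tilde g(t,x)],\qquad |u|_\infty\le1,\tag{2}$$
where $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The invertible matrix $\Lambda$, the matrix $\Theta$ and the function $\tilde g$ are unknown. The function $\tilde g$ collects nonlinearities and disturbances. It is measurable in $t$ and locally Lipschitz in $x$, uniformly on bounded time intervals, and it need not be parameterized.

The tracking error $z=x-x_r$ obeys
$$\dot z=Az+B(u+w),\tag{3}$$
where $A=A_r+B_r\Theta$, $B=B_r\Lambda$, and
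$$w=\Lambda^{-1}[\Theta x_r+\tilde g(t,x)-u_r-g(x_r)].$$
We call $w$ the *load*. When $z=0$, the input $-w$ keeps the plant on the reference. From here on we work with (3) and treat $A$, $B$ and $w$ as entirely unknown.

**Assumption 1.** The pair $(A,B)$ is *admissible*: it is controllable, and no eigenvalue of $A$ has positive real part.

**Assumption 2.** There is a $\rho<1$ such that $|w(t)|_\infty\le\rho$ for all $t$.

Controllability is inherited from (1). The other conditions are needed even for a known plant. An exponentially unstable mode cannot be returned from far away by a bounded input. If $\rho=1$, the load $w=-u$ prevents tracking unless $A$ is Hurwitz.

A *deterministic controller* is any rule that computes $u(t)\in[-1,1]^m$ from $z|_{[0,t]}$. We require only that the closed loop have a unique solution on every interval $[0,t]$, for every admissible plant, initial state and measurable load. No restriction is placed on memory, gain or computation.

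A *randomized controller* may also use random draws. The load may then react to the whole history, including all draws made so far, but not to future draws.

### 2.1 Problem 1: Global tracking with an unknown plant

Find one controller, depending only on $n$ and $m$, that gives $z(t)\to0$ from every initial state whenever Assumptions 1 and 2 hold.

### 2.2 Problem 2: Global tracking without randomization

Determine whether Problem 1 has a deterministic solution and, if it does not, which plants are responsible.

## 3 Underlying Tools

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced norm. The function $\operatorname{sat}$ clips each component to $[-1,1]$. Throughout, $\mathcal K$ is a compact set of admissible pairs. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\mathcal K$ and $\rho$. Unnumbered constants may change from line to line.

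### 3.1 Reachable and null-controllable sets

With $v$ ranging over the inputs that satisfy $|v(s)|_\infty\le1$, define
$$\mathcal R_T=\Big\{\int_0^Te^{As}Bv(s)\,ds\Big\},\qquad \mathcal N_T=\Big\{\int_0^Te^{-As}Bv(s)\,ds\Big\}.$$
These are the states that can be reached from zero, and steered to zero, in time $T$. Both sets are compact, convex, symmetric and increasing in $T$. The following lemma is an elementary form of Turán's inequality for exponential sums [12].

**Lemma 1.** *Let $(A,B)\in\mathcal K$, $a_n=n2^n$, $T\ge1$ and $p\in\mathbb R^n$.*

*(a) $\mathcal R_{kT}\subset e^{a_nk}\mathcal R_T$ for all $k\ge1$.*

*(b) $e^{AT}p\in(C|p|/T)\mathcal R_T$. If $|d(s)|\le1$, then $\int_0^Te^{As}d(s)\,ds\in C\mathcal R_T$.*

*(c) $e^{As}p\in(C|p|/T)\mathcal N_{T/2}$ for $0\le s\le T$.*

### 3.2 Control with a guide

We use the method of control with a guide [13]. Fix a model $(A,B)\in\mathcal K$, a horizon $T\ge1$ and $\delta>0$. Let $y$ be a measurement of $z$.

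If $y(0)\in(1-\rho)\mathcal N_T$, let $z_g$ be a trajectory of $\dot z_g=Az_g+Bv_g$ from $y(0)$ to $0$ with $|v_g|_\infty\le1-\rho$. Otherwise set $z_g=0$ and $v_g=0$. On $[0,T]$, apply
$$u=v_g-\rho\operatorname{sat}\!\big(\delta^{-2}B^\top E^\top E\,(y-z_g)\big),\tag{4}$$
where $E(t)=W^{-1/2}e^{A(T-t)}$ and $W=\int_0^Te^{As}e^{A^\top s}ds$. This input always satisfies $|u|_\infty\le1$.

**Lemma 2.** *There is a constant $C_0=C_0(\mathcal K)$ with the following property. Suppose that $\dot z=Az+B(u+w)+d$, with $|w|_\infty\le\rho$, $|d|\le\delta$, $|y-z|\le\nu$ and $y(0)\in(1-\rho)\mathcal N_T$. Then, under (4), both $y(T)$ and $z(T)$ lie in $C_0\kappa_T\mathcal N_{T/2}$, where*
$$\kappa_T=\delta+(\nu+\sqrt\nu)/\sqrt T.$$

A *descent from $T_0$ to $T_1$* applies (4) successively with the horizons $T_0,T_0/2,\dots,T_1$. It lasts less than $2T_0$. If
$$y(0)\in(1-\rho)\mathcal N_{T_0}\qquad\text{and}\qquad C_0\kappa_{T_1}\le1-\rho,\tag{5}$$
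then each step provides the initial condition required by the next. The descent therefore ends with $z\in C_0\kappa_{T_1}\mathcal N_{T_1/2}$.

### 3.3 Terminal laws and switching

On a bounded set of states an approximate model is enough, and a sliding-mode design [14] completes the task.

**Lemma 3.** *Let $(\hat A,\hat B)$ be admissible, $\rho<1$ and $M>0$. There are a deterministic control law, constants $b,\lambda>0$, and a neighborhood of $(\hat A,\hat B)$ with the following property. For every plant in the neighborhood with $\operatorname{rank}B=\operatorname{rank}\hat B$, every load bounded by $\rho$, and every $|z(0)|\le M$, the law gives $|z(t)|\le be^{-\lambda t}$.*

We call such a law a *terminal law*.

**Definition 1.** A *recovery routine* is a control procedure that always stops in finite time. It is *valid* for $(A,B,\rho)$ if there are $M$ and $p_0>0$ such that, for this plant, it stops with $|z|\le M$ with probability at least $p_0$. The same $M$ and $p_0$ must serve for every starting state and every load bounded by $\rho$.

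Switching through a list of candidates, as in [15], [16], gives the following reduction.

**Lemma 4.** *For any countable family of recovery routines, there is a controller that gives $z(t)\to0$ exponentially, with probability one, whenever some routine in the family is valid for $(A,B,\rho)$. The controller is deterministic if the routines are.*

Here and below, the constants of the exponential decay may depend on the trajectory. The main difficulty is to construct a routine whose $M$ and $p_0$ do not depend on the starting state.

## 4 An AC-RL Solution with Magnitude Limits: Problem 1

### 4.1 Learning at the scale of the state

Recovery from a state of size $\tau$ can take a time of order $\tau$. The model must then be accurate on all of $\mathcal R_\tau$, whose diameter can grow like $\tau^n$. We measure the accuracy of a model on the states that have been visited.

Let $\mathcal H$ be the convex hull of the points $\pm z(s)$ recorded since the routine began, and define
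$$\operatorname{dist}\big((A,B),(A',B')\big)=\|A-A'\|+\|B-B'\|+\max_{p\in\mathcal H}|(A-A')p|.$$
As in set-membership methods [17], call a pair in $\mathcal K$ *consistent* if the recorded $z$ and $u$ satisfy (3) for that pair and some load bounded by $\rho$. Two consistent pairs, with loads $w$ and $w'$, satisfy
$$(A-A')z+(B-B')u=B'w'-Bw\quad\text{almost everywhere}.\tag{6}$$
Since $z$ is continuous, the consistent set has diameter at most $C$, however large $\mathcal H$ is. The distance comes from a norm on $\mathbb R^{n(n+m)}$. By comparing volumes, the consistent set has a $\gamma$-net made of at most
$$(1+C/\gamma)^{n(n+m)}\tag{7}$$
of its own points.

The next lemma shows that the controller can make $\mathcal H$ large, even though the load may cancel almost all of its input.

**Lemma 5.** *For every $\tau\in\{1,2,4,\dots\}$, there is a deterministic probing procedure, depending only on $\mathcal K$, $\rho$ and $\tau$, with the following property. For every plant in $\mathcal K$, starting state, and load bounded by $\rho$, it lasts between $\tau$ and $C_1\tau$ and ends with*
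$$\mathcal H\supset c_0\mathcal R_\tau,\qquad c_0=2^{-n-2}(1-\rho).$$

### 4.2 The controller

> **Algorithm 1: recovery routine for $(\mathcal K,\rho)$**
>
> 1. Let $\tau$ be the least power of two with $\tau\ge\max\{1,|z(0)|\}$. Run the probing procedure of Lemma 5.
> 2. Draw a model $(\hat A,\hat B)$ uniformly from a $\gamma_1$-net of the consistent set, of size bounded as in (7).
> 3. Run a descent from $C_2\tau$ to $1$ with this model, the parameter $\delta$, and $y=z$.
>
> If the consistent set is empty when a net is required, stop.

**Lemma 6.** *The constants $\delta$, $C_2$ and $\gamma_1$ can be chosen, depending only on $\mathcal K$ and $\rho$, so that Algorithm 1 is valid for $(A,B,\rho)$ for every $(A,B)\in\mathcal K$. It lasts at most $C(1+|z(0)|)$.*

The following theorem is our first main result.

**Theorem 1.** *For each $n$ and $m$, there is a randomized controller with $|u|_\infty\le1$ such that, under Assumptions 1 and 2 and for every initial state, $z(t)\to0$ exponentially with probability one.*

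We add three observations.

1. The controller knows neither $\rho$ nor any bound on $A$ or $B$. The matrix $\Lambda$ need not be symmetric or sign definite, and the reference need not be persistently exciting.
2. The policy enters only through Assumption 2. Any policy that the damaged plant can execute with a positive reserve is tracked globally. For a Lipschitz cost of the state, the accumulated cost difference between plant and reference is finite.
3. Probing and recovery respond differently to a wrong model. A failed probing experiment does no harm, because $\mathcal H$ only grows, so all models in a net can be tried. A failed recovery can enlarge the state, which then calls for a finer model. This is why Step 2 is random.

## 5 Deterministic Solutions: Problem 2

### 5.1 A fundamental limitation

Let $D=d/dt$, and let $r$ be a known monic real polynomial with no root of positive real part. The choice $r=1$ is allowed. Consider the admissible single-input plants
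$$(D^2+\mu)^2\,r(D)\,\eta=u+w,\qquad z=(\eta,\dot\eta,\dots,\eta^{(n-1)}),\tag{8}$$
in which only $\mu$ is unknown. The following theorem is our second main result.

**Theorem 2.** *There is an absolute constant $\bar\rho<1$ with the following property. For every $r$ and every interval $J\subset(0,\infty)$ of positive length, there is an initial state for (8) such that:*

*(i) For every deterministic controller, some $\mu\in J$ and some load bounded by $\bar\rho$ make $z$ unbounded.*

*(ii) For every randomized controller, $\mathbb E\sup_t|z(t)|$ is not bounded uniformly over $\mu\in J$ and the loads bounded by $\bar\rho$.*

In the proof, the load keeps a whole interval of values of $\mu$ consistent with the data. Each time the interval must be narrowed, the choice of the subinterval is used to push the state outward. Part (ii) shows that the almost-sure guarantee of Theorem 1 cannot be strengthened to a uniform bound in expectation.

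### 5.2 What deterministic controllers can achieve

We say that a plant has a *repeated resonance* if $A$ has a Jordan block of size at least two at a nonzero imaginary eigenvalue. Chains of integrators, of any length, have none.

**Theorem 3.** *For each $n$ and $m$, there are $\rho_0(n,m)>0$ and a deterministic controller with the following property. Under Assumptions 1 and 2, $z(t)\to0$ exponentially from every initial state if either*

*(i) $\rho\le\rho_0(n,m)$, or*

*(ii) the plant has no repeated resonance.*

Let $\rho^*(n,m)$ be the supremum of those $\rho<1$ for which one deterministic controller gives $z(t)\to0$ for all admissible plants, initial states, and loads bounded by $\rho$.

**Corollary 1.**

*(i) If $n\le3$, then $\rho^*(n,m)=1$. If $n\ge4$, then $0<\rho^*(n,m)\le\bar\rho<1$.*

*(ii) Consider the admissible plants $P(D)\eta=u+w$ with $P$ monic of degree $n$, and fix one such polynomial $P_0$. Problem 1 has a deterministic solution for the plants in some neighborhood of $P_0$ if and only if $P_0(s)$ has no factor $(s^2+\mu)^2$ with $\mu\ge0$.*

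**Remark 1.** Each lateral channel of the linearized quadrotor in [1] has $P_0(s)=s^4$, which is the case $\mu=0$. Loss of effectiveness alone leaves this polynomial unchanged, so Theorem 3(ii) applies. However, arbitrarily small matched perturbations $\Theta x$ produce the family (8).

## 6 Summary and Conclusions

This paper examined how much actuator range is lost when a plant with magnitude limits must follow a reference without being known. With randomization, none is lost. Without it, none is lost up to order three, while a positive fraction is lost from order four on. Repeated resonances are the only cause of this loss.

The results describe what is achievable, and the controllers are not practical designs. They use exact state measurements and extensive searches, and they guarantee convergence rather than small transients. We have not optimized $\rho_0$ or $\bar\rho$, and our proofs place them extremely close to $0$ and $1$, respectively. The value of $\rho^*(n,m)$ for $n\ge4$ remains open.

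## 7 Appendix

### 7.1 Proof of Lemma 1

Fix $\xi\in\mathbb R^n$ and put $f(s)=|B^\top e^{A^\top s}\xi|_1$ for $s\in\mathbb R$. The support functions of $\mathcal R_T$ and $\mathcal N_T$ at $\xi$ are $\int_0^Tf$ and $\int_{-T}^0f$. We prove the inclusions by comparing support functions.

For $h>0$, the eigenvalues of $e^{Ah}$ lie in the closed unit disc. The Cayley–Hamilton theorem therefore gives
$$f(s)\le\sum_{k=1}^n\binom nk f(s-kh).$$
Averaging over $0<h<T/n$ yields $f(s)\le(a_n/T)\int_{s-T}^sf$ for every $T>0$. By Gronwall's inequality,
$$\frac T{a_n}f(s)\le\int_{b-T}^sf\le e^{a_n(s-b)/T}\int_{b-T}^bf\qquad(s\ge b).\tag{9}$$
Taking $b=T$ proves (a).

Controllability and compactness give $|\xi|\le C\int_0^1f$. Applied to $e^{A^\top s}\xi$, this reads
$$|e^{A^\top s}\xi|\le C\int_s^{s+1}f.\tag{10}$$
The first part of (b) follows from (10) at $s=T$ and (9) with $b=T$. For the second, (10) and (a) give $\int_0^T|e^{A^\top s}\xi|\,ds\le C\int_0^{2T}f\le C\int_0^Tf$.

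Finally, (9) with $b=0$ and horizon $T/2$ gives $f(s)\le(C/T)\int_{-T/2}^0f$ on $[0,2T]$. Together with (10), this proves (c). ∎

### 7.2 Proof of Lemma 2

We have $\int_0^T\|E\|^2dt\le\operatorname{tr}(W^{-1}W)=n$. Since $E(0)=E(t)e^{At}$ for $t\in[0,1]$, it follows that $\|E(0)\|\le C$. Put $\zeta=E(z-z_g)$. Then $|\zeta(0)|\le C\nu$ and
$$\dot\zeta=E[B(u-v_g+w)+d].$$

The vector $\sigma=B^\top E^\top E(y-z_g)$ differs from $B^\top E^\top\zeta$ by at most $C\nu\|E\|^2$. Also,
$$\sigma^\top\big(w-\rho\operatorname{sat}(\sigma/\delta^2)\big)\le\rho\sum_i\big(|\sigma_i|-\sigma_i\operatorname{sat}(\sigma_i/\delta^2)\big)\le m\delta^2.$$
Hence
$$\tfrac12\tfrac d{dt}|\zeta|^2\le m\delta^2+C\nu\|E\|^2+\delta\|E\|\,|\zeta|.$$
With $Z=\max_{[0,T]}|\zeta|$, integration gives
$$Z^2\le C(\nu^2+\nu+\delta^2T)+2\delta\sqrt{nT}\,Z,$$
so $Z\le C\kappa_T\sqrt T$.

Now
$$z(T)=W^{1/2}\zeta(T)=\int_0^Te^{A(T-t)}E(t)^\top\zeta(T)\,dt,$$
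and $\int_0^T|E(t)^\top\zeta(T)|\,dt\le\sqrt{nT}\,Z\le C\kappa_TT$. Lemma 1(c) gives $z(T)\in C\kappa_T\mathcal N_{T/2}$. With $s=0$, it also gives $y(T)-z(T)\in(C\nu/T)\mathcal N_{T/2}$. ∎

### 7.3 Proof of Lemma 3

In this proof the constants depend on $(\hat A,\hat B)$ and $\rho$.

*Small states.* Choose coordinates $z=(\chi,\sigma)$ in which $\hat B=\binom0G$, with $G$ of full row rank. By the Hautus test, the pair of blocks $(\hat A_{11},\hat A_{12})$ is controllable. Replacing $\sigma$ by $\sigma-K\chi$ for a suitable $K$, we may assume that $\hat A_{11}$ is Hurwitz. If $\hat B$ has rank $n$, then $\chi$ is absent.

A nearby matrix $B=\binom{B_1}{B_2}$ of the same rank satisfies $B_1=LB_2$ with $L$ small. The variable $\tilde\chi=\chi-L\sigma$, used only in the analysis, obeys
$$\dot{\tilde\chi}=A_H\tilde\chi+O(|\sigma|).$$
Here $\|e^{A_Ht}\|\le Ce^{-2\lambda t}$ for some $\lambda>0$, uniformly in a small neighborhood.

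Apply $u=-\operatorname{sat}(G^\top\sigma/\epsilon(t))$ with $\epsilon(t)=\epsilon_0e^{-\lambda t}$. Then
$$\sigma^\top\dot\sigma\le-(1-\rho)|G^\top\sigma|_1+m\epsilon+C\big(|z|+\|B_2-G\|\big)|\sigma|.$$
After shrinking the neighborhood, there are $c,r_0>0$ such that the right side is at most $-2c|\sigma|+m\epsilon$ while $|z|\le r_0$.

On the boundary $|\sigma|=m\epsilon/c$, we thus have $\frac d{dt}|\sigma|\le-c$. For small $\epsilon_0$, this is less than $\frac d{dt}(m\epsilon/c)$. Hence, if $|z(0)|$ is at most a small multiple $r_1$ of $\epsilon_0$, then $|\sigma|\le m\epsilon/c$ and $|\tilde\chi|\le C\epsilon$ for as long as $|z|\le r_0$. For small $\epsilon_0$, these bounds keep $|z|<r_0$ forever.

*Reaching small states.* By Lemma 1(c), the ball of radius $M$ lies in $(1-\rho)\hat{\mathcal N}_{T_0}$ for a large power of two $T_0$. Hats on sets refer to the model. Precede the law above by a descent from $T_0$ to $1$ with the model $(\hat A,\hat B)$ and $y=z$. Choose $\delta$ so small that (5) holds and $C_0\delta\hat{\mathcal N}_{1/2}$ lies in the ball of radius $r_1$.

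The descent has a fixed duration, so $z$ is uniformly bounded during it. In a small enough neighborhood, the mismatch
$$d=(A-\hat A)z+(B-\hat B)(u+w)\tag{11}$$
is therefore at most $\delta$, and Lemma 2 applies. ∎

### 7.4 Proof of Lemma 4

Fix a rational $\rho<1$, an integer $M$ and a rank. The neighborhoods of Lemma 3 cover the admissible pairs of that rank, and every open cover of a subset of Euclidean space has a countable subcover. This gives a countable family of terminal laws in all. List the pairs consisting of a routine and a terminal law so that each pair occurs infinitely often.

For each pair in turn, the controller makes a trial. It applies $u=0$ for one time unit and then runs the routine, which stops at some time $t_0$. It then applies the terminal law until $|z(t)|\ge2be^{-\lambda(t-t_0)}$, where $b$ and $\lambda$ belong to that law.

Trials last at least one time unit, so switching times do not accumulate. If a trial never ends, then $z(t)\to0$ exponentially.

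Suppose some routine is valid. Pair it with a terminal law that covers the true plant, a rational bound on the load, and the radius $M$ of the routine. Each trial of this pair lasts forever with conditional probability at least $p_0$, whatever happened before. Hence infinitely many trials occur with probability zero. ∎

### 7.5 Proof of Lemma 5

During the first time unit, apply $0,e_1,0,e_2,\dots,0,e_m$ on equal subintervals, where the $e_i$ are the coordinate vectors. These steps will be used in Section 7.8.

Then run one stage for each $T=1,2,4,\dots,\tau$. We show by induction that stage $T$ ends with $\mathcal H\supset c_0\mathcal R_T$. Put $\beta=(1-\rho)/8$. The constant $\gamma$ is chosen below.

*The experiments.* At the start of the stage, take a $\gamma$-net of the consistent set and a finite $\gamma$-dense subset of $[-2^n,2^n]^n$. For each model $(\hat A,\hat B)$ in the former and each $(\hat\alpha_0,\dots,\hat\alpha_{n-1})$ in the latter, put $\hat\alpha_n=1$ and
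$$\hat{\mathcal G}v=\sum_{k=0}^n\hat\alpha_k\hat z_v(kT).$$
Here $\hat z_v$ is the response of the model, from zero, to an input $v$ on $[0,nT]$. Define
$$\|\xi\|_*=\max_{|v|_\infty\le1}\xi^\top\hat{\mathcal G}v.$$
Inputs supported on $[(n-1)T,nT]$ show that $\|\cdot\|_*$ dominates the support function of $\hat{\mathcal R}_T$. In particular, it is a norm.

Its unit sphere has a $\beta$-net of at most $(1+2/\beta)^n$ points. For each point $\hat\xi$ of this net, apply to the plant an input $u$ that attains the maximum for $\hat\xi$. By (7), the number of experiments is bounded independently of $T$ and of the data. Each lasts $nT$, so the whole procedure lasts between $\tau$ and $C_1\tau$.

*One choice is accurate.* Let $\sum_k\alpha_ks^k$ be the characteristic polynomial of $e^{AT}$ for the true plant. Then $\alpha_n=1$ and $\sum_k|\alpha_k|\le2^n$. Define $\mathcal G$ in the same way as $\hat{\mathcal G}$, using the $\alpha_k$ and the true responses $z_v$. Consider a model and coefficients within $\gamma$ of the true ones.

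We have $|(A-\hat A)p|\le C\gamma$ for all $p\in\mathcal R_{nT}$. For $T=1$, this holds because $\mathcal R_n$ is bounded. For $T\ge2$, Lemma 1(a) and the previous stage give $\mathcal R_{nT}\subset C\mathcal R_{T/2}\subset(C/c_0)\mathcal H$.

Thus, if $|v|_\infty\le1$, the difference $z_v-\hat z_v$ obeys the model dynamics with a forcing term of size at most $C\gamma$. By Lemma 1(a) and (b),
$$\mathcal Gv-\hat{\mathcal G}v\in C\gamma\hat{\mathcal R}_T,$$
where $C$ does not depend on $\gamma$ or $T$. We fix $\gamma$ so that $C\gamma\le\beta$. Then
$$|\xi^\top(\mathcal G-\hat{\mathcal G})v|\le\beta\|\xi\|_*\qquad\text{whenever }|v|_\infty\le1.\tag{12}$$

*The hull grows.* Let $\|\xi\|_*=1$, and let $\hat\xi$ be a net point within $\beta$ of $\xi$. Suppose its experiment starts at time $t$. By the Cayley–Hamilton theorem the free response cancels, so
$$\sum_k\alpha_kz(t+kT)=\mathcal G(u+w).$$
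This vector lies in $2^n\mathcal H$ at the end of the stage. Since $|u+w|_\infty\le2$,
$$\xi^\top\mathcal G(u+w)\ge\hat\xi^\top\hat{\mathcal G}(u+w)-4\beta\ge1-\rho-4\beta=\frac{1-\rho}2.$$
The support function of $\mathcal H$ at $\xi$ is therefore at least $2^{-n-1}(1-\rho)$. By (12), that of $\mathcal R_T$ is at most $\max_v\xi^\top\mathcal Gv\le1+\beta\le2$. Hence $\mathcal H\supset c_0\mathcal R_T$. ∎

### 7.6 Proofs of Lemma 6 and Theorem 1

We choose $\delta$, $C_2$ and $\gamma_1$ in this order. Take $\delta\le1$ with $C_0\delta\le1-\rho$. Let $t_1\in[\tau,C_1\tau]$ be the end of the probing, and let $d$ be the mismatch (11) of the selected model.

Suppose $|d|\le\delta$ on $[0,t_1]$. For $T_0\ge t_1$, variation of constants and Lemma 1(c) give
$$z(t_1)\in\frac{C(|z(0)|+t_1)}{T_0}\,\hat{\mathcal N}_{T_0}.$$
So (5) holds with $T_0=C_2\tau$ if $C_2$ is a large enough power of two. The routine then ends before time $C_3\tau$, where $C_3=C_1+2C_2$. If $|d|\le\delta$ throughout, it ends with $z\in C_0\delta\hat{\mathcal N}_{1/2}$, and hence with $|z|\le M$ for a constant $M$.

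It remains to bound $d$. Let $\mathcal H$ be the hull at time $t_1$. It contains $z(t)$ for $t\le t_1$. For $t_1\le t\le C_3\tau$, whatever input is applied, Lemmas 1 and 5 give
$$z(t)\in\Big(\frac{C|z(0)|}t+2\Big)\mathcal R_t\subset C\mathcal R_\tau\subset C\mathcal H.$$
A model within $\gamma_1$ of the true plant therefore has $|d|\le C\gamma_1$ throughout. Choose $\gamma_1$ so that this is at most $\delta$.

The true plant is consistent, so the net contains such a model. By (7), it is drawn with probability at least $p_0=(1+C/\gamma_1)^{-n(n+m)}$. Once it is drawn, the routine succeeds for every continuation of the load. This proves Lemma 6.

For $j\ge2$, let $\mathcal K_j$ consist of the admissible pairs with
$$\|A\|\le j,\qquad\|B\|\le j,\qquad\int_0^1e^{As}BB^\top e^{A^\top s}ds\ge I/j.$$
These sets are compact and increase to the set of all admissible pairs. Lemma 4, applied to Algorithm 1 for $(\mathcal K_j,1-1/j)$, proves Theorem 1. ∎

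### 7.7 Proof of Theorem 2

In this proof put $y=r(D)\eta$. Then $y,y',y'',y'''$ are fixed linear functions of $z$ whose initial values can be chosen freely, and $(D^2+\mu)^2y=u+w$. The substitution $y(t)\mapsto\omega^4y(t/\omega)$ divides $\mu$ by $\omega^2$ and preserves the bounds on $u$ and $w$. After shrinking $J$, we may therefore assume $J\subset[1,2]$.

For each $\mu$, define
$$h_\mu=y''+\mu y,\qquad v_\mu=(D^2+\mu)^2y,\qquad Y=|(y,y')|,\qquad H_\mu=|(h_\mu,h_\mu')|.$$
A given pair $(y,u)$ is a trajectory of the plant $\mu$ with load $v_\mu-u$. We also use $F=y'^2-yy''$, the Teager–Kaiser energy [18]. Direct expansion gives, for all $\mu$ and $a$,
$$v_{\mu+a}=v_\mu+2ah_\mu+a^2y,\qquad F''=h_\mu^2-yv_\mu.\tag{13}$$
Since $F$ does not depend on $\mu$, the second identity may be used with a different $\mu$ at each instant.

Fix the constants
$$L=100,\qquad\kappa=10^{-6},\qquad\beta=\frac{\kappa}{3L^2(1+L^4/\kappa)},\qquad\bar\rho=1-\beta.$$
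We construct the trajectory in rounds. Between rounds, there is an interval $[\mu-\epsilon,\mu+\epsilon]\subset J$ with $\tau=1/\epsilon\ge10^6$ such that:

- every plant in the interval explains the past with a load bounded by $\bar\rho$;
- $\epsilon^2Y+\epsilon H_\mu=1/4$ and $F'\ge0$ at the current time.

Initially, take any sufficiently short interval in $J$, with $y=y'=y'''=0$ and $y''=\tau/4$. Within a round, we measure time from its start.

*Narrowing the interval.* Let $\tilde\mu$ be whichever of $\mu\pm\epsilon/2$ has the larger value of $H$, taking the plus sign in a tie. The two vectors being compared are $(h_\mu,h_\mu')\pm\frac\epsilon2(y,y')$, so $H_{\tilde\mu}\ge\max\{H_\mu,\epsilon Y/2\}$. Since $H_\mu+\epsilon Y=\tau/4$,
$$\tau/12\le H_{\tilde\mu}(0)\le\tau/4,\qquad Y(0)\le\tau^2/4.\tag{14}$$

The new interval has center $\tilde\mu$ and half-width $\tilde\epsilon=\epsilon/L$, and it lies inside the old one. The round ends when
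$$S=\tilde\epsilon^2Y+\tilde\epsilon H_{\tilde\mu}$$
first reaches $1/4$. Write $h=h_{\tilde\mu}$, $v=v_{\tilde\mu}$, and $q_a=2ah+a^2y$ for $|a|\le\tilde\epsilon$. During the round,
$$|q_a|\le\tfrac12,\qquad Y\le\tfrac14L^2\tau^2,\qquad|y''|\le L^2\tau^2,\qquad|F|\le\tfrac13L^4\tau^4.\tag{15}$$

*The load.* Since $y'$ and $h'$ are bounded during the round, we can fix a time grid on each step of which $y$ and every $q_a$ vary by at most $\beta$. At a grid time $s$, choose $\sigma=\pm1$ with $\sigma y(s)\ge0$, and let $a_*$ minimize $\sigma q_a(s)$. Until the next grid time, continue the closed loop for the plant $\tilde\mu$ with the constant load
$$w=-\sigma(1-2\beta)-q_{a_*}(s).$$

By (13), the plant $\tilde\mu+a$ produces the same trajectory with the load $w+q_a$. At time $s$, we have $\sigma(w+q_a)\in[-1+2\beta,2\beta]$. Hence $|w+q_a|\le\bar\rho$ on the whole step, and every plant in the new interval continues to explain the data.

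Whatever the input is, $\sigma v_{\tilde\mu+a_*}\le3\beta$ and $|v_{\tilde\mu+a_*}|\le2$ on the step. If $\sigma y$ becomes negative there, then $|y|\le\beta$. In either case, $yv_{\tilde\mu+a_*}\le3\beta(|y|+1)$. By (13) and (15),
$$F''\ge(h+a_*y)^2-3\beta L^2\tau^2.\tag{16}$$

*The initial part of the round.* For a solution of $g''+\tilde\mu g=f$, the amplitude $\mathcal E_g=(\tilde\mu g^2+g'^2)^{1/2}$ changes at a rate of at most $|f|$. Since $|v|\le2$ and $\tilde\mu\in[1,2]$, (14) gives
$$\tau/24\le\mathcal E_h\le\tau/2,\qquad\mathcal E_y\le\tau^2\qquad\text{for }0\le t\le\tau/48.$$
These bounds imply $S<1/4$, so the round lasts beyond $\tau/48$.

Integrate the identity $2\tilde\mu h^2=\mathcal E_h^2+hv-(hh')'$ over this interval. Using $|hh'|\le\tau^2/8$ and $|hv|\le\tau$, we obtain
$$4\int_0^{\tau/48}h^2\,dt\ge\frac{\tau^3}{27648}-\tau^2.$$
On the same interval, $(h+a_*y)^2\ge h^2/2-\tau^2/L^2$. As $\tau\ge10^6$,
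$$\int_0^{\tau/48}(h+a_*y)^2dt\ge\Big(\frac1{221184}-\frac1{8\cdot10^6}-\frac1{480000}\Big)\tau^3\ge2\kappa\tau^3.\tag{17}$$

*The round ends.* Put $t_*=(1+L^4/\kappa)\tau$, so that $3\beta L^2\tau^2t_*=\kappa\tau^3$. From $F'(0)\ge0$, (16) and (17), we have $F'\ge\kappa\tau^3$ at all times of the round in $[\tau/48,t_*]$.

If the round lasted until $t_*$, then $F$ would increase by at least $L^4\tau^4$ on $[\tau,t_*]$, contradicting (15). So the round ends earlier, with $S=1/4$ and $F'>0$. The conditions required between rounds hold again, with $\tau$ replaced by $L\tau$.

*Part (i).* Each round lasts at least $\tau/48$, so the rounds cover $[0,\infty)$. The nested intervals have a common point $\mu^*\in J$. The constructed trajectory is the closed-loop solution for $\mu^*$ with a load bounded by $\bar\rho$. After $k$ rounds, the equality $H_\mu+\epsilon Y=\tau/4$ gives $|z|\ge cL^k$, with $c>0$ independent of $k$ and of the controller.

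*Part (ii).* Fix $k$. Each of the $2^k$ sequences of signs determines $k$ nested intervals. Associate with it the plant at the center of the last interval and the following causal load. The load reproduces the construction for $k$ rounds, as long as the signs selected by the construction agree with the sequence, and it is zero afterwards.

For every outcome of the controller's draws, one of these $2^k$ scenarios completes all $k$ rounds. Hence some scenario has $\mathbb E\sup_t|z(t)|\ge c(L/2)^k$. Since $k$ is arbitrary, (ii) follows. ∎

### 7.8 Proof of Theorem 3

We construct a countable family of deterministic routines for each part. Lemma 4, applied to their union, proves the theorem.

**Part (i).** Take Algorithm 1 for $(\mathcal K,1/2)$. Replace its random draw by the choice of any pair in $\mathcal K$ that explains the data with a load bounded by $\rho_0\le1/2$. If there is no such pair, stop.

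Suppose the true load is bounded by $\rho_0$. For the true and the chosen pair, the right side of (6) is then at most $C\rho_0$. Comparing the two sides of each initial jump of $u$ from $0$ to $e_i$ gives $\|B-\hat B\|\le C\rho_0$. Hence $|(A-\hat A)p|\le C\rho_0$ on $\mathcal H$. Since $\mathcal H\supset c_0\mathcal R_1$ contains a ball of fixed radius, the two pairs are at distance at most $C\rho_0$. For small $\rho_0=\rho_0(\mathcal K)$ this is at most $\gamma_1$, and the proof of Lemma 6 shows that the routine always succeeds.

To remove the dependence on $\mathcal K$, let $\mathcal K_*$ consist of the admissible pairs for which $A$ has spectral radius at most one and
$$I/2\le\int_0^1e^{As}BB^\top e^{A^\top s}ds\le2I.$$
This set is closed. To see that it is bounded, note that each component $g$ of $B^\top e^{A^\top s}\xi$ solves a monic linear equation of order $n$ with coefficients bounded by $2^n$. By compactness of the coefficients and of the normalized initial data,
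$$|g(0)|+\|g'\|_{L^2(0,1)}\le C(n)\|g\|_{L^2(0,1)}.$$
The bounds on the Gramian turn this into $|B^\top\xi|+|A^\top\xi|\le C(n)|\xi|$. So $\mathcal K_*$ is compact.

The variable $Sz(ht)$ obeys (3) with the pair $(hSAS^{-1},hSB)$. For every admissible plant, this pair lies in $\mathcal K_*$ for some small rational $h>0$ and some rational invertible $S$. Running the routine for $\mathcal K_*$ in each of these countably many scalings proves (i), with $\rho_0(n,m)=\rho_0(\mathcal K_*)$.

**Part (ii).** We first damp the oscillatory and stable modes. We then reduce the integrator states one level at a time, in the order used in nested saturation designs [3]. Fix a rational $\rho<1$.

*Coordinates.* For an admissible plant without repeated resonance, choose a rational $h>0$ with $h\|A\|<1$, and put $\Delta=I-e^{-hA}$. This matrix is $A$ times an invertible matrix that commutes with $A$.

For $0\le j\le n$, let the columns of $Q_j$ be a basis of the range of $A^j$, with $Q_0=I$. Define $z_j$ by $\Delta^jz=Q_jz_j$. Then
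$$\dot z_j=A_jz_j+B_j(u+w),\qquad z_{j+1}=G_jz_j,\tag{18}$$
where $A_j=Q_j^\dagger AQ_j$, $B_j=Q_j^\dagger\Delta^jB$, $G_j=Q_{j+1}^\dagger\Delta Q_j$, and $\dagger$ denotes the pseudoinverse.

The pair $(A_j,B_j)$ is admissible because $z\mapsto z_j$ is onto. The map $G_j$ is onto, and $\ker G_j=\ker A_j$. The matrix $A_n$ has no zero eigenvalue, and its imaginary eigenvalues are semisimple. We can therefore choose $Q_n$ so that $A_n+A_n^\top\le0$.

The tuples $(A,B,Q_0,\dots,Q_n)$ of this kind, with a given $h$ and given matrix sizes, form a subset of a Euclidean space. Fix one of them and denote it with hats. Below, constants are uniform over a neighborhood of this tuple. The symbol $o(1)$ denotes a quantity that can be made arbitrarily small by shrinking the neighborhood and raising a threshold $R$.

After waiting for a time $nh$, the controller can compute
$$y_j(t)=\hat Q_j^\dagger\sum_{i=0}^j(-1)^i\binom ji z(t-ih).$$
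Since $z(t-ih)-e^{-ihA}z(t)$ is bounded,
$$|y_j-z_j-E_jz_j|\le C_4,\qquad E_j=\hat Q_j^\dagger Q_j-I=o(1).\tag{19}$$

*Claim.* For each $j$, there are a neighborhood, a constant $M_j$ and a deterministic procedure $\mathsf P_j$ with the following property. For every tuple in the neighborhood, $\mathsf P_j$ stops with $|z_j|\le M_j$, after a time bounded by a nondecreasing function of the initial value of $|z_j|$.

We prove the claim for $j=n,n-1,\dots,0$. If $z_j$ has dimension zero, there is nothing to do.

*The case $j=n$.* While $|y_n|\ge R$, repeat the following step. Let $\xi$ be the unit vector along $e^{\hat A_n}y_n$, and apply for one time unit
$$u(s)=-\operatorname{sign}\big(\hat B_n^\top e^{\hat A_n^\top(1-s)}\xi\big).$$

The new state is $p+q$, where $p=e^{A_n}z_n$ and $q$ is the forced response. We have $c|z_n|\le|p|\le|z_n|$ and $|q|\le C$. By (19), $p/|p|=\xi+o(1)$. Controllability and $\rho<1$ give $\xi^\top q\le-c+o(1)$. Hence
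$$|p+q|\le|p|+\frac{p^\top q}{|p|}+\frac{|q|^2}{2|p|}\le|z_n|-c+o(1).$$
Each step thus reduces $|z_n|$ by a fixed amount. When the procedure stops, (19) bounds $|z_n|$.

*From $j+1$ to $j$.* The procedure $\mathsf P_j$ first runs $\mathsf P_{j+1}$. Then, while $|y_j|\ge R$, it repeats a cycle consisting of a descent, specified below, followed by $\mathsf P_{j+1}$.

At the start $t_0$ of a cycle, $|z_{j+1}|\le M_{j+1}$. So the orthogonal projection $z^\circ$ of $z_j(t_0)$ onto $\ker A_j$ satisfies $|z_j(t_0)-z^\circ|\le C_5$. The unit vectors
$$\omega=z^\circ/|z^\circ|,\qquad\hat\omega=y_j(t_0)/|y_j(t_0)|$$
differ by $o(1)$.

Let $\ell$ be a step length, chosen below. The descent uses the model $(\hat A_j,\hat B_j)$ and the measurement
$$y(t)=y_j(t)-y_j(t_0)+\ell\hat\omega.$$
Put $\nu=2C_4+C_5+1$, and choose $\delta$ and $T_1$ to satisfy the second condition in (5). These three numbers do not depend on $\ell$. Choose $T_0$, depending on $\ell$, so that $(1-\rho)\hat{\mathcal N}_{T_0}$ contains the ball of radius $\ell$.

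The variable $\chi=z_j-z^\circ+\ell\omega$ obeys the same differential equation as $z_j$. It satisfies $|\chi(t_0)|\le\ell+C_5$ and $G_j\chi=z_{j+1}$. Let $\hat\chi$ be the response of the model to the same signal $u+w$, starting from $\chi(t_0)$. By (19),
$$|y-\hat\chi|\le2C_4+C_5+\ell|\hat\omega-\omega|+|E_j(\chi-\chi(t_0))|+|\chi-\hat\chi|.$$
For fixed $\ell$, the descent has a fixed duration and $\chi$ is uniformly bounded during it. The last three terms are therefore $o(1)$.

Once their sum is at most one, Lemma 2 applies to $\hat\chi$ with noise bound $\nu$. The descent ends with $\hat\chi\in(1-\rho)\hat{\mathcal N}_{T_1/2}$. At that time, $|\chi|$ and $|z_{j+1}|$ are bounded independently of $\ell$. So is the duration of the ensuing run of $\mathsf P_{j+1}$. The cycle therefore ends with $|\chi|\le C_6$, where $C_6$ does not depend on $\ell$.

Now fix $\ell=C_6+1$. Then fix the neighborhood and $R$, with $R$ large enough that also $|z^\circ|\ge\ell$. At the end of the cycle,
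$$|z_j|\le|z^\circ|-\ell+C_6\le|z_j(t_0)|-1.$$
Each cycle has bounded duration. The initial run of $\mathsf P_{j+1}$ has a duration, and an effect on $z_j$, bounded in terms of the initial value of $|z_j|$. When $\mathsf P_j$ stops, (19) bounds $|z_j|$. This proves the claim.

*The routines.* Since $z_0=z$, we obtain a recovery routine by waiting for a time $nh$ and then running $\mathsf P_0$, cut off at its time bound. It is valid throughout the neighborhood. Taking countable subcovers for all rational $\rho$ and $h$ and all matrix sizes proves (ii). ∎

### 7.9 Proof of Corollary 1

(i) A repeated resonance of a real matrix requires $n\ge4$, so Theorem 3(ii) settles the case $n\le3$. For $n\ge4$, the lower bound is Theorem 3(i). The upper bound is Theorem 2(i) with $r(s)=(s+1)^{n-4}$, with zero columns added to $B$ if $m>1$.

(ii) Suppose $P_0=(s^2+\mu_0)^2r(s)$ with $\mu_0\ge0$. Every neighborhood of $P_0$ contains the family (8) for some interval $J$, and Theorem 2(i) applies.

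Conversely, the monic polynomials of degree $n$ that have such a factor form a closed set. If $P_0$ lies outside this set, then no nearby admissible plant has a repeated resonance, and Theorem 3(ii) applies. ∎
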